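\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf A time-shift proof of the dissipativity theorem\\ for $p$-dominant systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dissipativity theorem of Forni and Sepulchre concerns a well-posed feedback loop of two systems whose constant quadratic storages have $p_1$ and $p_2$ negative eigenvalues. If both systems are strictly dissipative with a common nonnegative rate, and their supplies add up to a nonpositive form, then every bounded solution of the unforced loop behaves asymptotically like a solution of a system of dimension $p=p_1+p_2$. We give a short proof. The classical addition of storages is kept. The simplification is in the passage from the resulting inequality to the asymptotic behavior, which we obtain by comparing a solution with its own time shifts and evaluating a telescoping sum. The cases $p=1$ and $p=2$ then follow directly from the theory of scalar and planar equations. Two examples show that the exponential rate originally stated in these cases does not hold for convergence to the limit set. It holds for convergence to a solution of the reduced system.
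\end{abstract}

\section{Introduction}

Dissipativity theory deduces the behavior of an interconnection from inequalities satisfied by its components \cite{Willems}. Its stability theorems are proved in two steps. The first is algebraic: the storages are added, and the supplies are eliminated by the interconnection. The second is dynamical: the inequality for the total storage is turned into a statement about solutions. When the storage is positive definite, the second step is Lyapunov's argument.

Forni and Sepulchre \cite{FS17} extended this scheme to quadratic storages with $p$ negative eigenvalues. The algebraic step \cite[Propositions 5 and 9]{FS17} gives an inequality called $p$-dominance. The dynamical step \cite[Propositions 1 and 6--8]{FS17} says what strict $p$-dominance implies: a splitting of the spectrum for linear systems and, for nonlinear systems, a globally attracting fixed point if $p=0$, convergence of bounded solutions if $p=1$, and the Poincar\'e--Bendixson property if $p=2$. By the dissipativity theorem we mean the two steps together.

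The algebraic step is a single addition, and we do not claim to shorten it. The linear case and the case $p=0$ are also classical. The difficulty is in the nonlinear dynamical step for $p\ge1$. For this step, \cite{FS17} omits the details and refers to differential positivity \cite{FS16} and to flows that preserve a cone of rank two \cite{Sanchez}. The subject goes back to R.~A.~Smith \cite{Smith80,Smith87}. The complete proofs known to us for $p=2$ construct invariant manifolds, or supplement the planar theorem with further topological arguments \cite{Sanchez,FWW,Anikushin1,Anikushin2}.

This paper replaces those constructions with one elementary estimate, valid for every $p$. It shows that a bounded solution of a strictly $p$-dominant system is exponentially close to a solution whose tail projects one-to-one into $\real^p$. The latter is either the given solution or a limit of its time shifts. Beyond linear algebra and the basic theory of differential equations, the only result that we use without proof is the planar Poincar\'e--Bendixson theorem, and only for $p=2$.

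One assertion of \cite{FS17} has to be corrected. Its Propositions 7 and 8 state that convergence to the fixed point or to the closed orbit is exponential. This is false in general. We prove those propositions without the rate, together with an exponential estimate that does hold.

Section~\ref{sec:dominance} recalls $p$-dominance. Section~\ref{sec:dissipativity} states the theorem and carries out the algebraic step. Section~\ref{sec:shifts} contains the time-shift argument. Section~\ref{sec:limit} completes the proof, compares it with earlier proofs, and gives the counterexamples to the exponential rate.

\section{$p$-dominant systems}
\label{sec:dominance}

Vector fields $f:\real^n\to\real^n$ are of class $C^1$, with Jacobian $\partial f$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. A solution $x$ is \emph{bounded} if it is defined and bounded on $[0,\infty)$, and $\omega(x)$ is then its $\omega$-limit set. A symmetric matrix $P$ has inertia $(p,0,n-p)$ if it has $p$ negative and $n-p$ positive eigenvalues. The associated storage is $V(z):=z^TPz$.

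\begin{definition}
The system $\dot x=f(x)$ is \emph{$p$-dominant with rate $\lambda\ge0$} if
\begin{equation}
\label{eq:dominance}
\partial f(x)^TP+P\,\partial f(x)\le-2\lambda P-\varepsilon I\qquad\forall x\in\real^n
\end{equation}
holds for a constant symmetric $P$ of inertia $(p,0,n-p)$ and a constant $\varepsilon\ge0$. It is \emph{strictly} $p$-dominant if one can take $\varepsilon>0$.\footnote{Definition 1 of \cite{FS17} prints $+\varepsilon I$. The sign used here is that of the other dissipation inequalities of \cite{FS17}, and of \cite{FS19}.}
\end{definition}

For linear systems, the meaning of \eqref{eq:dominance} is given by the inertia theorem \cite{Taussky,OS}. A standard proof is included in the appendix. The rest of the paper does not depend on it.

\begin{proposition}
\label{prop:linear}
The system $\dot x=Ax$ is strictly $p$-dominant with rate $\lambda$ if and only if $p$ eigenvalues of $A+\lambda I$ lie in the open right half-plane and the other $n-p$ lie in the open left half-plane.
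\end{proposition}

For nonlinear systems we use \eqref{eq:dominance} in incremental form. The difference $z=x'-x$ of two solutions satisfies
$\dot z=\big(\int_0^1\partial f(x+\theta z)\,d\theta\big)z$.
Averaging \eqref{eq:dominance} over the segment from $x$ to $x'$ gives
\begin{equation}
\label{eq:incremental}
\tfrac{d}{dt}V(z)\le-2\lambda V(z)-\varepsilon|z|^2 .
\end{equation}
This is the inequality on which Smith built his theory \cite{Smith80,Smith86,Smith87}; see also \cite{FS19}.

\section{$p$-dissipativity}
\label{sec:dissipativity}

We consider open systems
\begin{equation}
\label{eq:open}
\dot x=f(x)+Bu,\qquad y=Cx+Du,
\end{equation}
and quadratic supplies $s(y,u)=y^TQy+2y^TLu+u^TRu$, with $Q$ and $R$ symmetric. The choices $f(x)=Ax$ and $D=0$ give, respectively, the linear and the nonlinear systems of \cite{FS17}, so one definition and one proof cover both.

\begin{definition}
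The system \eqref{eq:open} is \emph{$p$-dissipative with rate $\lambda\ge0$ and supply $s$} if, for a constant symmetric $P$ of inertia $(p,0,n-p)$ and a constant $\varepsilon\ge0$,
\begin{equation}
\label{eq:dissipativity}
2\,\delta x^TP\big(\partial f(x)\delta x+B\delta u\big)+2\lambda V(\delta x)+\varepsilon|\delta x|^2\le s(\delta y,\delta u)
\end{equation}
for all $x,\delta x,\delta u$, where $\delta y=C\delta x+D\delta u$. It is \emph{strictly} $p$-dissipative if one can take $\varepsilon>0$.
\end{definition}

Two systems $\Sigma_1,\Sigma_2$ of the form \eqref{eq:open} are connected by
\begin{equation}
\label{eq:loop}
u_1=-y_2+v_1,\qquad u_2=y_1+v_2 .
\end{equation}
The loop is \emph{well posed} if $I+D_2D_1$ is invertible, which is automatic without feedthrough. The $u_i$ and $y_i$ are then linear functions of $x=(x_1,x_2)\in\real^n$ and $v=(v_1,v_2)$. Thus the closed loop again has the form \eqref{eq:open}, with input $v$ and output $y=(y_1,y_2)$.

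\begin{theorem}
\label{thm:main}
For $i=1,2$, let $\Sigma_i$ be $p_i$-dissipative with the same rate $\lambda\ge0$ and with supply $s_i$ given by $Q_i,L_i,R_i$. Suppose that \eqref{eq:loop} is well posed, and put $p=p_1+p_2$.
\begin{enumerate}
\item[(a)] The closed loop is $p$-dissipative with rate $\lambda$ and supply
\begin{equation}
\label{eq:supply}
s(y,v)=\begin{bmatrix}y\\ v\end{bmatrix}^T
\left[\begin{array}{cc|cc}
Q_1+R_2&-L_1+L_2^T&L_1&R_2\\
-L_1^T+L_2&Q_2+R_1&-R_1&L_2\\ \hline
L_1^T&-R_1&R_1&0\\
R_2&L_2^T&0&R_2
\end{array}\right]
\begin{bmatrix}y\\ v\end{bmatrix}.
\end{equation}
For every constant $v$, it is $p$-dominant with rate $\lambda$ provided that
\begin{equation}
\label{eq:condition}
\begin{bmatrix}Q_1+R_2&-L_1+L_2^T\\ -L_1^T+L_2&Q_2+R_1\end{bmatrix}\le0 .
\end{equation}
Both properties are strict if $\Sigma_1$ and $\Sigma_2$ are strictly dissipative.
\end{enumerate}
Suppose further that $\Sigma_1$ and $\Sigma_2$ are strictly dissipative, that \eqref{eq:condition} holds, and that $v$ is constant.
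\begin{enumerate}
\item[(b)] For each bounded solution $x$ of the closed loop, there are a Lipschitz vector field $F$ on $\real^p$, a compact set $K\subset\real^p$, an injective Lipschitz map $G:K\to\real^n$, a time $T\ge0$, and a solution $\xi:[T,\infty)\to K$ of $\dot\xi=F(\xi)$ such that $G(\xi(t))$ solves the closed loop and
\[
|x(t)-G(\xi(t))|\le Me^{-\mu t}\qquad\forall t\ge T
\]
for some $M\ge0$ and $\mu>\lambda$.
\item[(c)] If $p=0$, there is exactly one fixed point, and all solutions converge to it exponentially. If $p=1$, each bounded solution converges to a fixed point. If $p=2$ and the $\omega$-limit set of a bounded solution contains no fixed point, then that set is a single closed orbit.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
As in \cite{Willems,FS17}, add the two inequalities \eqref{eq:dissipativity}. This gives \eqref{eq:dissipativity} for the closed loop, with $P=\operatorname{diag}(P_1,P_2)$ of inertia $(p,0,n-p)$, with $\varepsilon=\min(\varepsilon_1,\varepsilon_2)$, and with supply
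\[
s_1(y_1,v_1-y_2)+s_2(y_2,v_2+y_1),
\]
whose expansion is \eqref{eq:supply}. For $\delta v=0$, condition \eqref{eq:condition} makes the right-hand side of \eqref{eq:dissipativity} nonpositive, and \eqref{eq:dominance} follows.
\end{proof}

The interconnection plays no further role. We prove (b) and (c) for an arbitrary strictly $p$-dominant system $\dot x=f(x)$.

\section{Time shifts and $p$-dominance}
\label{sec:shifts}

Following the terminology of monotone systems, a set is \emph{ordered} if $V(a-b)\le0$ for any two of its points $a,b$. A bounded solution need not have an ordered tail. The next proposition shows that it is always exponentially close to a solution that has one.

\begin{proposition}
\label{prop:shift}
Let $x$ be a bounded solution of a strictly $p$-dominant system with rate $\lambda\ge0$. There are a solution $\bar x$ on $[0,\infty)$ and constants $T,M\ge0$ and $\mu>\lambda$ such that $\bar x([T,\infty))$ is ordered and
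\begin{equation}
\label{eq:tracking}
|x(t)-\bar x(t)|\le Me^{-\mu t}\qquad\forall t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
For $h>0$ put $z_h(t):=x(t+h)-x(t)$. Let $\ell$ be a Lipschitz constant of $f$ on a closed ball that contains the orbit of $x$. Choose $\mu>\lambda$ and $\kappa>0$ with
\[
2(\mu-\lambda)\|P\|+2\kappa(\ell+\mu)\le\varepsilon .
\]
By \eqref{eq:incremental} and $\frac{d}{dt}|z_h|^2\le2\ell|z_h|^2$, the two functions
\begin{equation}
\label{eq:monotone}
e^{2\mu t}\,V(z_h(t))\qquad\text{and}\qquad e^{2\mu t}\big(V(z_h(t))+\kappa|z_h(t)|^2\big)
\end{equation}
are nonincreasing. Since $x$ and $\dot x$ are bounded, $|z_h(0)|$ is at most a constant times $\min(h,1)$. Hence there is $c$ such that $|z_h(0)|\le c\,(1-e^{-\mu h})$ for all $h>0$.

Suppose that $V(z_h(\tau))>0$ for some $h>0$ and $\tau\ge0$. For $0\le t\le\tau$, the first function in \eqref{eq:monotone} gives $V(z_h(t))>0$. The second then gives
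$\kappa|z_h(t)|^2\le e^{-2\mu t}(\|P\|+\kappa)|z_h(0)|^2$. Therefore
\begin{equation}
\label{eq:telescope}
|x(t+h)-x(t)|\le M\big(e^{-\mu t}-e^{-\mu(t+h)}\big),\qquad0\le t\le\tau,
\end{equation}
where $M:=c\sqrt{1+\|P\|/\kappa}$ depends on neither $h$ nor $\tau$. Let $j:=\lfloor\tau/(2h)\rfloor$ and $\sigma:=(j+1)h>\tau/2$. For $t\le\tau/2$ we may add the inequalities \eqref{eq:telescope} at the times $t,t+h,\dots,t+jh$. The sum telescopes to give
\begin{equation}
\label{eq:long}
|x(t+\sigma)-x(t)|\le Me^{-\mu t},\qquad0\le t\le\tau/2 .
\end{equation}

If $x([T,\infty))$ is ordered for some $T$, take $\bar x=x$. Otherwise $V(z_{h_k}(\tau_k))>0$ for some $h_k>0$ and $\tau_k\to\infty$, so \eqref{eq:long} holds for pairs $\tau_k,\sigma_k\to\infty$. Pass to a subsequence along which $x(\sigma_k)$ converges. By Gronwall's inequality, the shifts $x(\cdot+\sigma_k)$ converge uniformly on bounded intervals to a solution $\bar x$ on $[0,\infty)$. In the limit, \eqref{eq:long} becomes \eqref{eq:tracking}. Finally, for fixed $t\ge0$ and $h>0$, the first function in \eqref{eq:monotone} and $\mu>0$ give
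\[
V\big(\bar x(t+h)-\bar x(t)\big)=\lim_{k}V\big(z_h(t+\sigma_k)\big)\le\lim_k e^{-2\mu(t+\sigma_k)}\,V(z_h(0))=0 .
\]
Thus $\bar x([0,\infty))$ is ordered.
\end{proof}

Several ingredients of this proof are known. Invariance of a cone, combined with decay outside the cone, is the strong squeezing property of inertial manifold theory. That theory also proves estimates of the form \eqref{eq:tracking}, under the name of exponential tracking \cite{Robinson,Anikushin2}. There one first constructs an invariant manifold and then finds $\bar x$ as a limit of solutions on it. Comparison of a solution with one fixed time shift is familiar from monotone systems \cite{HS} and from Smith's work on periodically forced equations \cite{Smith86}.

The step that we have not found elsewhere is the passage from \eqref{eq:telescope} to \eqref{eq:long}. Because $M$ does not depend on $h$, a late violation of the order by any shift, however small, produces a long shift that tracks $x$. The solution thus supplies its own approximations of $\bar x$, and no manifold is needed.

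\section{Limit sets and $p$-dominance}
\label{sec:limit}

An ordered orbit is a copy of an orbit in $\real^p$. The projection argument that shows this is standard \cite{Smith80,HS,FS19}.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
A linear change of coordinates affects only the constants, so we may assume that $P=\operatorname{diag}(-I_p,I_{n-p})$. Let $\Pi$ be the projection onto the first $p$ coordinates. Take $\bar x$ and $T$ from Proposition~\ref{prop:shift}, and let $\Gamma$ be the closure of $\bar x([T,\infty))$. This set is compact, forward invariant and ordered. The last property reads
\[
|a-b|^2\le2\,|\Pi a-\Pi b|^2\qquad\forall a,b\in\Gamma .
\]
Hence $\Pi$ maps $\Gamma$ bijectively onto $K:=\Pi\Gamma$, with a Lipschitz inverse $G$. The field $F:=\Pi\circ f\circ G$ is Lipschitz on $K$, say with constant $\gamma$. McShane's formula \cite{McShane},
\[
F_i(\xi):=\min_{\eta\in K}\big(F_i(\eta)+\gamma|\xi-\eta|\big),
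\]
extends each component to a Lipschitz function on $\real^p$. Since $F(\Pi a)=\Pi f(a)$ for $a\in\Gamma$, every solution that starts in $\Gamma$ projects to a solution of $\dot\xi=F(\xi)$. In particular, $\xi:=\Pi\bar x$ is such a solution on $[T,\infty)$, and $\bar x=G(\xi)$ there. The required estimate is \eqref{eq:tracking}.
\end{proof}

For $p=2$ we use the planar Poincar\'e--Bendixson theorem \cite[Chapter VII]{Hartman}: \emph{if the $\omega$-limit set of a bounded solution of a Lipschitz vector field on $\real^2$ contains no zero of the field, then it is the orbit of a nonconstant periodic solution.}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
[$p=0$] Here $P>0$. Since $\ddot x=\partial f(x)\dot x$, inequality \eqref{eq:dominance} gives
$\frac{d}{dt}V(\dot x)\le-\varepsilon\|P\|^{-1}V(\dot x)$.
Thus $|\dot x|$ decays exponentially as long as the solution exists. The solution is therefore bounded and converges exponentially, and its limit is a fixed point. If $z$ is the difference of two fixed points, \eqref{eq:incremental} gives $0\le-\varepsilon|z|^2$, so $z=0$.

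[$p=1$] The function $\xi$ is a bounded solution of a scalar autonomous Lipschitz equation. It is therefore monotone and converges in $K$. By (b), $x$ converges too, and its limit is a fixed point.

[$p=2$] By (b), $\omega(x)=G(\omega(\xi))$. Let $\eta$ be a solution of $\dot\eta=F(\eta)$ with $\eta(0)\in\omega(\xi)$. The solution of $\dot x=f(x)$ from $G(\eta(0))$ stays in $\Gamma$ and, by uniqueness, projects to $\eta$. It is therefore $G(\eta(t))$. In particular, a zero of $F$ in $\omega(\xi)$ would give a fixed point in $\omega(x)$, which is excluded. By the planar theorem, $\omega(\xi)$ is the orbit of a nonconstant periodic solution $\eta$. Then $\omega(x)$ is the orbit of the nonconstant periodic solution $G(\eta)$.
\end{proof}

The closest short argument is \cite[Theorem 2]{FS19}, which applies the same projection to $\omega(x)$ and identifies it with a compact \emph{invariant} set of a Lipschitz system in $\real^p$. This alone does not give (c). A compact invariant set may be a segment of fixed points if $p=1$, or an annulus of closed orbits if $p=2$. To apply the scalar or planar theorem, one needs the projected set to be the $\omega$-limit set of a single solution. Proposition~\ref{prop:shift} provides that solution.

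Earlier proofs for $p=2$ deal with this obstacle in other ways. S\'anchez \cite{Sanchez} uses the closing lemma, a generalized Perron--Frobenius theorem and invariant manifolds. Feng, Wang and Wu \cite{FWW} replace these tools with an analysis of the order structure of limit sets and with chain recurrence. Anikushin \cite{Anikushin1}, developing Smith's method, uses an invariant surface, adapts Bendixson's transversal argument to solutions outside the surface, and then excludes families of closed orbits. He also observes that exponential tracking reduces the problem to the planar theorem, which is the route taken here. These papers cover more general cones or infinite-dimensional spaces. The present proof is simpler in the setting of \cite{FS17}, and makes no claim beyond it.

\begin{remark}
\label{rem:all}
A vector field on $\real^p$ with $\|\partial f\|\le\ell$ is strictly $p$-dominant with $P=-I$ and any rate $\lambda>\ell$. Any $C^1$ field can be given a bounded Jacobian by a cutoff outside a ball. The case $p=2$ therefore contains the planar Poincar\'e--Bendixson theorem for $C^1$ fields, so every proof of it must use or reprove that theorem.
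\end{remark}

\begin{example}
Remark~\ref{rem:all} also shows why the exponential rate in \cite[Propositions 7 and 8]{FS17} fails. The scalar system
\[
\dot x=-\frac{x^3}{1+x^2}
\]
has $|\partial f|\le9/8$, so it is strictly $1$-dominant with rate $2$. All its solutions tend to $0$. A nonzero solution satisfies $\frac{d}{dt}x^{-2}\le2$, hence $|x(t)|\ge(x(0)^{-2}+2t)^{-1/2}$.

For $p=2$, consider
\[
\dot x=\begin{bmatrix}0&-1\\1&0\end{bmatrix}x-\phi(|x|^2)\,x,\qquad
\phi(q):=\Big(\frac{q-1}{q+1}\Big)^3 .
\]
For $q\ge0$ we have $|\phi(q)|\le1$ and $0\le2q\phi'(q)\le12q/(q+1)^2\le3$. Thus $\|\partial f\|\le5$, and the system is strictly $2$-dominant with rate $6$. Outside the unit circle, $r:=|x|^2-1$ satisfies
\[
\dot r=-\frac{2(1+r)}{(2+r)^3}\,r^3,\qquad\text{so that}\qquad-r^3\le\dot r<0 .
\]
These solutions are bounded, and their $\omega$-limit set is the unit circle, which contains no fixed point. However, $r(t)\ge(r(0)^{-2}+2t)^{-1/2}$. In neither system is the convergence to the limit set exponential.
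\end{example}

\section{Conclusions}

We proved the dissipativity theorem for $p$-dominant systems, with its convergence rate corrected, by adding the storages, summing a telescoping estimate over time shifts, and projecting an ordered orbit. Under strict dominance, the same argument applies to bounded solutions for every $p$ and every rate $\lambda\ge0$. It relies on the storage being constant and on the closed loop being autonomous. State-dependent storages and time-varying inputs are not covered.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Put $N:=A+\lambda I$. Strict dominance means that $N^TP+PN<0$ for some $P$ of inertia $(p,0,n-p)$.

[$\Rightarrow$] An eigenvector $w$ of $N$ with eigenvalue on the imaginary axis would give $w^*(N^TP+PN)w=0$, which is impossible. Hence $\real^n=E_u\oplus E_s$, where $E_u$ and $E_s$ are the unstable and stable subspaces of $N$. Along nonzero solutions of $\dot z=Nz$, the storage strictly decreases. It tends to $0$ as $t\to+\infty$ in $E_s$, and as $t\to-\infty$ in $E_u$. So $V$ is positive definite on $E_s$ and negative definite on $E_u$. It follows that $\dim E_s\le n-p$ and $\dim E_u\le p$. The dimensions add up to $n$, so both inequalities are equalities.

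[$\Leftarrow$] Write $z=z_u+z_s$ according to $\real^n=E_u\oplus E_s$, and set
\[
V(z):=\int_0^\infty\big(|e^{Nt}z_s|^2-|e^{-Nt}z_u|^2\big)\,dt .
\]
This quadratic form has inertia $(p,0,n-p)$. Along $\dot z=Nz$, its derivative is $-|z_s|^2-|z_u|^2\le-\frac12|z|^2$.
\end{proof}

\end{document}
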